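# SHARP CONVERGENCE THRESHOLDS FOR REWEIGHTED SUM-PRODUCT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reweighted sum-product algorithms approximate the marginals of a Markov random field on a graph with cycles. The standard guarantees of convergence bound a row sum, or the spectral radius, of a nonnegative matrix of message sensitivities. This paper replaces these quantities by a scaled Euclidean norm $\kappa$ of the signed matrix, which can be computed by semidefinite programming. For binary models with arbitrary graph, couplings and edge weights, we prove that $\kappa\le 1$ is necessary and sufficient for global convergence under all node potentials and all schedules that read each message at most once. These include the parallel and sequential schedules. The coefficient $\kappa$ never exceeds the spectral radius, and for weights below one it is strictly smaller on every connected graph other than a path or a cycle. For arbitrary finite alphabets, we obtain the same sufficient condition up to a second-order correction. On an explicit open class of models we remove the correction, and determine the exact threshold of the parallel updates.

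**Index terms:** Markov random field; belief propagation; reweighted sum-product; convergence; diagonal stability; Bethe Hessian.

## 1. INTRODUCTION

Estimation in a graphical model usually comes down to computing marginal distributions. On a tree, the sum-product algorithm [1] does this exactly. On a graph with cycles it is an approximate fixed-point iteration, which can oscillate or reach a limit that depends on the initialization. Conditions that exclude both outcomes were given by Tatikonda and Jordan [2], Ihler et al. [3], and Mooij and Kappen [4].

The *reweighted* algorithms [5, 6] attach a weight $\rho_{st}$ to each edge. Roosta and Wainwright [7] proved that they converge on binary models when a maximum row sum $K(G;\theta;\rho)$ is less than one. Roosta, Wainwright and Sastry [8] replaced the row sum by a spectral radius, in the manner of [4], and also treated node potentials and larger alphabets. To our knowledge, theirs is the strongest published condition for general weights. Liu et al. [9] analyzed a related iteration through the largest singular value of a nonnegative matrix. Other work secures convergence for convex free energies by designing a special algorithm or update order [10, 11].

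The analyses in [7, 8, 9] take the absolute value of every partial derivative. However, when $\rho_{st}<1$, a message depends on its own reverse with a sign opposite to that of its other inputs, and absolute values discard the resulting cancellation. Lindberg et al. [12] retained the signs for models with equality constraints, where the updates are linear, and settled that case on regular graphs. The contribution of this paper is to exploit the cancellation for the nonlinear updates on any graph, and to prove matching converses.

Several of our tools come from elsewhere. Diagonally scaled norms and their duality are standard in robust control [13], where they are known to be exact for time-varying uncertainty [14]. Our first theorem is in that spirit, and in the spirit of the Chazan–Miranker theorem on asynchronous linear iterations [15]. The link between the linearized updates and the Bethe Hessian is the Ihara–Bass identity, as used by Watanabe and Fukumizu [16]. Belief-weighted Euclidean norms were used for local stability by Martin et al. [17].

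Section 2 defines the models, updates and schedules. Section 3 states the results, compares them with earlier conditions, and then proves them. Section 4 gives examples, and Section 5 records what remains open.

## 2. BACKGROUND

### 2.1. Graphical models

Let $G=(V,E)$ be a finite graph, and let $N(t)$ be the set of neighbors of $t$. Each node $s$ carries a variable in a finite alphabet $\mathcal X_s$. The joint distribution is
$$
\mathbb P(x)\propto\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\},
$$
with real-valued potentials. Fix weights $\rho_{st}=\rho_{ts}\in(0,1]$, and put $\psi_{st}=\theta_{st}/\rho_{st}$.

For a function $f$ on an alphabet, let $\|f\|=\frac12(\max f-\min f)$. This is a norm on functions modulo constants. We measure the strength of an edge by
$$
J_{st}=\tfrac12\max_{x,x'}\|\psi_{st}(x,\cdot)-\psi_{st}(x',\cdot)\|,\qquad L_{st}=\tanh J_{st}.
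$$
Both are symmetric in $s$ and $t$. An edge with $J_{st}=0$ can be absorbed into the node potentials, so we assume that all $J_{st}>0$ and that $G$ is connected.

A binary model can be written in *Ising* form, with $x_s=\pm1$ and potentials $\theta_sx_s$ and $\theta_{st}x_sx_t$. In that case $J_{st}=|\theta_{st}|/\rho_{st}$.

### 2.2. Reweighted sum-product message-passing

The log message $z_{ts}$ from $t$ to $s$ is a function on $\mathcal X_s$ modulo constants. The update of [5] is $z_{ts}\leftarrow F_{ts}(z)$, where
$$
F_{ts}(z)(x_s)=\log\sum_{x_t}e^{\psi_{st}(x_s,x_t)+h_t(x_t)-z_{st}(x_t)},\qquad h_t=\theta_t+\sum_{u\in N(t)}\rho_{ut}z_{ut}.\tag{1}
$$
For any computed message $z_{st}$, the function $e^{z_{st}}$ is a positive combination of the functions $e^{\psi_{st}(x',\cdot)}$. Hence $z_{st}$ lies in the compact convex set
$$
\mathcal D_{st}=\{f:\ \|f-\psi_{st}(x,\cdot)\|\le 2J_{st}\text{ for all }x\in\mathcal X_s\}.
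$$
By Brouwer's theorem, $F$ has a fixed point in the product of these sets.

In the Ising case we identify the function $x\mapsto zx$ with the number $z$. Then $F_{ts}(z)=f_{st}(h_t-z_{st})$, where $f_{st}(y)=\operatorname{artanh}(\tanh(\theta_{st}/\rho_{st})\tanh y)$. Its derivative satisfies
$$
|f_{st}'(y)|=\frac{\sinh 2J_{st}}{\cosh 2J_{st}+\cosh 2y}\le L_{st},\tag{2}
$$
with equality only at $y=0$.

### 2.3. Update schedules

Give each directed edge a buffer that initially holds finitely many messages, possibly none. A node $t$ *fires* by removing one message from each incoming buffer, evaluating (1) on these inputs, and adding one message to each outgoing buffer. A *single-use schedule* specifies the initial buffer sizes, a feasible sequence of firings in which every node occurs infinitely often, and the messages removed at each firing.

The parallel updates $z^{m+1}=F(z^m)$ form such a schedule, with one initial message per directed edge. So do sequential sweeps through the nodes in a fixed order, with one initial message per edge, directed toward its earlier endpoint. The definition also permits unbounded delays and delivery out of order.

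A schedule is *globally convergent* if there is a fixed point $z^*$ such that, for all initial message values, the messages computed on each directed edge $e$ tend to $z^*_e$. This forces the fixed point to be unique.

## 3. CONVERGENCE ANALYSIS

### 3.1. Statement of main results

For positive numbers $\ell=(\ell_{ts})$, define a matrix $A(\ell)$, indexed by directed edges, by
$$
(A(\ell)v)_{ts}=\ell_{ts}\Big(\sum_{u\in N(t)}\rho_{ut}v_{ut}-v_{st}\Big).
$$
For positive weights $a=(a_e)$, let $\|\cdot\|_a$ be the operator norm induced by $(\sum_e a_ev_e^2)^{1/2}$. Our contraction coefficient is
$$
\kappa(\ell)=\inf_{a>0}\|A(\ell)\|_a.
$$
The bound $\|A(\ell)\|_a\le\gamma$ holds exactly when, at every node $t$,
$$
\sum_{s\in N(t)}a_{ts}\ell_{ts}^2\Big(\sum_{u\in N(t)}\rho_{ut}v_u-v_s\Big)^2\le\gamma^2\sum_{u\in N(t)}a_{ut}v_u^2\qquad\text{for all }v\in\mathbb R^{N(t)}.\tag{3}
$$
For fixed $\gamma$, this is a linear matrix inequality in $a$ with one block per node.

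**Theorem 1.** *Fix any graph, edge weights and Ising couplings.*

*(a) If $\kappa(L)\le1$, then for all node potentials every single-use schedule is globally convergent. If $\kappa(L)<\gamma<1$, the parallel updates have error $O(\gamma^m)$.*

*(b) If $\kappa(L)>1$ and the node potentials vanish, then some periodic single-use schedule is not globally convergent. Under it, Lebesgue-almost every initialization fails to converge to the fixed point $0$.*

In this notation, the condition of [7] is
$$
K=\max_{t\to s}\Big\{\sum_{u\in N(t)\setminus s}\rho_{ut}L_{ut}+(1-\rho_{st})L_{st}\Big\}<1.
$$
The condition of [8], in its form independent of the node potentials, is $\operatorname{spr}|A(L)|<1$. Here $\operatorname{spr}$ is the spectral radius, and the absolute value is entrywise.

**Proposition 2.** *We have $\kappa(\ell)\le\operatorname{spr}|A(\ell)|$ for every $\ell$, and $\operatorname{spr}|A(L)|\le K$. The first inequality is strict if all $\rho_{st}<1$ and some node has degree at least three.*

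Node potentials can be taken into account as in [4, 8]. If $\ell_{ts}$ bounds $|f'_{st}(h_t-z_{st})|$ over inputs in the sets $\mathcal D_{ut}$, then $\kappa(\ell)<1$ suffices, by Lemma 6 below. Proposition 2 shows that this also improves on the spectral radius test for those slopes.

For larger alphabets, define
$$
\widetilde L_{st}=\sinh J_{st}\,\sqrt{\cosh 2J_{st}}=L_{st}\big(1+O(J_{st}^2)\big)\qquad(J_{st}\to0).
$$

**Theorem 3.** *For arbitrary finite alphabets and node potentials, if $\kappa(\widetilde L)<\gamma<1$, then every single-use schedule is globally convergent, and the parallel updates have error $O(\gamma^m)$.*

The converse in Theorem 1 chooses the schedule. Our last theorem has a converse for the parallel updates themselves. Define the reweighted Bethe Hessian $H$, a symmetric matrix indexed by $V$, by
$$
(Hg)_t=g_t-\sum_{u\in N(t)}\rho_{ut}\frac{L_{ut}(g_u-L_{ut}g_t)}{1-L_{ut}^2}.
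$$
Put $R_t=1$ if $|\mathcal X_t|=2$, and $R_t=\exp(8\max_{u\in N(t)}J_{ut})$ otherwise. Call a positive vector $g$ *balanced* if, on every directed edge,
$$
0<p_{ut}<\frac1{1+R_t},\qquad\text{where }p_{ut}=\frac{L_{ut}(g_u-L_{ut}g_t)}{(1-L_{ut}^2)\,g_t}.\tag{4}
$$
For binary models, this says that $g_s/g_t>\tanh 2J_{st}$ on every directed edge.

**Theorem 4.** *(a) For arbitrary finite alphabets and node potentials, suppose that some balanced $g$ satisfies $Hg>0$ entrywise. Then every single-use schedule is globally convergent, and the parallel updates converge geometrically. For binary models, $Hg\ge0$ suffices for global convergence.*

*(b) If $H$ has a negative eigenvalue, then the parallel updates fail to be globally convergent for some model with the same graph, alphabets, weights and strengths $J_{st}$.*

By the Perron–Frobenius theorem, the least eigenvalue of $H$ is simple and has a positive eigenvector. Whenever that vector is balanced, which is an open condition, Theorem 4 identifies $\lambda_{\min}(H)=0$ as the exact threshold of the parallel updates. The choice $g=\mathbf 1$ gives a closed form.

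**Corollary 5.** *Suppose that the model is binary, or that all $J_{st}\le1/5$. Then every single-use schedule is globally convergent if*
$$
\Gamma_t:=\sum_{u\in N(t)}\rho_{ut}\big(1-e^{-2J_{ut}}\big)<2\qquad\text{for all }t.
$$
*For binary models, equality is allowed. If the average of the $\Gamma_t$ exceeds $2$, the conclusion of Theorem 4(b) holds.*

*Proof.* For $g=\mathbf 1$ we have $p_{ut}=L_{ut}/(1+L_{ut})=(1-e^{-2J_{ut}})/2$, so $(H\mathbf 1)_t=1-\Gamma_t/2$. Balance means $L_{ut}R_t<1$. This is automatic for binary models, and otherwise follows from $e^{8/5}\tanh(1/5)<1$. In the last case, $\mathbf 1^TH\mathbf 1<0$. □

### 3.2. Proof of Theorem 1(a)

Let $z^*$ be a fixed point. Give a message $z$ stored on edge $e$ the *energy* $a_e\|z-z_e^*\|^2$. A firing changes the total stored energy by the energy of its outputs minus the energy of its inputs. The following lemma holds for all alphabets.

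**Lemma 6.** *Let $a>0$ and $0<\gamma<1$. Suppose that at each node $t$, for all inputs $z_{ut}\in\mathcal D_{ut}$ and all input perturbations $(\delta_u)$, the directional derivatives $(\delta'_s)$ of the outputs satisfy*
$$
\sum_s a_{ts}\|\delta_s'\|^2\le\gamma^2\sum_u a_{ut}\|\delta_u\|^2.\tag{5}
$$
*Then every single-use schedule is globally convergent, and the parallel updates have error $O(\gamma^m)$.*

*Proof.* After finitely many firings no initial message is read again, so all inputs lie in the sets $\mathcal D_{ut}$. These sets are convex. Integrating (5) along the segment to $z^*$ shows that the output energy of each later firing is at most $\gamma^2$ times its input energy. The total energy therefore falls by at least $1-\gamma^2$ times the output energy. Hence the output energies are summable, and they tend to zero. In each parallel round after the first, the total energy is multiplied by at most $\gamma^2$. □

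By (2) and (3), this proves Theorem 1(a) when $\kappa(L)<1$. We cover the boundary $\kappa(L)=1$ in three steps.

*Removing leaves of weight one.* Suppose that a leaf $i$ is joined to $t$ with $\rho_{it}=1$. Then $i$ always sends the constant $f_{it}(\theta_i)$. After finitely many firings, the other nodes therefore follow a single-use schedule for the model with $i$ deleted and this constant added to $\theta_t$. The matrix of that model is a principal submatrix of $A(L)$, so its coefficient is at most one.

If the messages computed in the smaller model converge, then so do the messages read, because each is read at most once. The message from $t$ to $i$ then converges by continuity. By induction on $|V|$, a single node being trivial, we may assume that there is no such leaf.

*The infimum is attained.* Draw an arc from $e$ to $e'$ when $A_{e'e}\ne0$. We claim that every arc lies on a directed cycle. An arc from $s\to t$ to $t\to s$ exists exactly when $\rho_{st}<1$, and then its reverse exists too.

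For an arc from $u\to t$ to $t\to s$ with $u\neq s$, choose a cyclic permutation $\sigma_j$ of $N(j)$ at every node $j$, with $\sigma_t(u)=s$. The map $(i\to j)\mapsto(j\to\sigma_j(i))$ permutes the directed edges. It moves along arcs, since leaves have weight below one, and it uses the given arc. This proves the claim.

Thus $A(L)$ is a direct sum of irreducible blocks. Along a minimizing sequence of weights, the numbers $|A_{e'e}|\sqrt{a_{e'}/a_e}$ are bounded, so all ratios of weights within a block are bounded. Rescaling the weights of one block does not change the norm. By compactness, some $a>0$ satisfies (3) with $\gamma=1$.

*Strict loss of energy.* At a firing of $t$, let $y_s=h_t-z_{st}$, and let $y_s^*$ be its value at $z^*$. By (3), the total energy falls by at least
$$
\sum_s a_{ts}\Big[L_{st}^2(y_s-y_s^*)^2-\big(f_{st}(y_s)-f_{st}(y_s^*)\big)^2\Big].
$$
By (2), each bracket is positive unless $y_s=y_s^*$. It is also continuous in $y_s$, and tends to infinity with $|y_s|$. The losses are summable, so $y_s\to y_s^*$ and the outputs converge to $z^*$. □

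### 3.3. Proof of Theorem 1(b)

We need two lemmas. The first lets a reordering of messages, averaged over permutations, imitate a rotation.

**Lemma 7.** *For $k\ge2$ and $\eta>1$, there is an injective linear map $\Omega:\mathbb R^k\to\mathbb R^n$, for some $n$, with the following property. Whenever $|v'|\ge\eta|v|$ in Euclidean norm, $\Omega v=\Pi\,\Omega v'$ for some doubly stochastic matrix $\Pi$.*

*Proof.* For any $\varepsilon>0$, the unit sphere can be partitioned into finitely many cells of equal measure and diameter at most $\varepsilon$ [18]. Let $\omega_1,\dots,\omega_n$ be their centroids, and set $\Omega v=(\langle v,\omega_i\rangle)_i$. Let $\omega$ be uniform on the sphere, and let $\hat\omega$ be the centroid of its cell. Then $\mathbb E\hat\omega=0$ and $|\omega-\hat\omega|\le\varepsilon$.

For a centered random variable $Y$, put $T_Y(\alpha)=\sup\{\mathbb E[Y\mathbf 1_S]:\mathbb P(S)=\alpha\}$. For unit $v$, the function $T=T_{\langle v,\omega\rangle}$ does not depend on $v$. It is concave, zero at $0$ and $1$, and positive in between. Hence $T(\alpha)\ge c\min(\alpha,1-\alpha)$, where $c>0$ depends only on $k$.

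The variable $\langle v,\omega-\hat\omega\rangle$ is centered and bounded by $\varepsilon|v|$. Its integral over a set of measure $\alpha$ therefore has modulus at most $\varepsilon|v|\min(\alpha,1-\alpha)$. Consequently, for all $v$,
$$
(1-\varepsilon/c)\,|v|\,T\le T_{\langle v,\hat\omega\rangle}\le(1+\varepsilon/c)\,|v|\,T.
$$
At $\alpha=j/n$, the middle term is $1/n$ times the sum of the $j$ largest entries of $\Omega v$.

Choose $\varepsilon$ with $1+\varepsilon/c\le\eta(1-\varepsilon/c)$. Then $\Omega$ is injective, and $\Omega v'$ majorizes $\Omega v$ whenever $|v'|\ge\eta|v|$. By the Hardy–Littlewood–Pólya theorem [19], majorization is equivalent to the existence of $\Pi$. □

The second lemma is the usual unstable-cone argument. We add a rank count because our Jacobians may be singular.

**Lemma 8.** *Let $\Phi:\mathbb R^k\to\mathbb R^k$ be real analytic, with $\Phi(0)=0$ and $\operatorname{spr}D\Phi(0)>1$. Then the basin $\{x:\Phi^m(x)\to0\}$ has measure zero.*

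*Proof.* Decompose $v=v_++v_-$ along the invariant subspaces of $D\Phi(0)$ for eigenvalues of modulus $>1$ and $\le1$. Choose norms and constants $1<\beta<\alpha$ such that $D\Phi(0)$ expands $v_+$ by at least $\alpha$ and $v_-$ by at most $\beta$. Use the norm $\max(|v_+|,|v_-|)$, and let $\mathcal C=\{v:|v_-|<|v_+|\}$.

On a small closed ball $U$ about $0$, the map $\Phi-D\Phi(0)$ is $\varepsilon$-Lipschitz, with $\beta+\varepsilon<\alpha-\varepsilon$. If two points of $U$ differ by a vector in $\mathcal C$, then so do their images, and their distance grows by a factor of at least $\alpha-\varepsilon>1$. Let $W$ be the closed set of points whose orbits stay in $U$. It follows that no two points of $W$ differ by a vector in $\mathcal C$. The basin is covered by the sets $W_i=\Phi^{-i}(W)$.

The maximal rank of $D\Phi^m$ is nonincreasing in $m$, so it equals some $r$ for all $m\ge j$. A nonzero analytic function vanishes only on a null set [20]. Hence almost every $x$ has $\operatorname{rank}D\Phi^m(x)=r$ for all $m\ge j$. If the basin had positive measure, it would contain such an $x$ that is also a Lebesgue density point of some $W_i$.

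For large $m\ge i$, the matrix $D\Phi^j(\Phi^m(x))$ is close to $D\Phi(0)^j$, so its range meets $\mathcal C$. This range has dimension at most $r$, and contains the $r$-dimensional range of $D\Phi^{m+j}(x)$. The two ranges are therefore equal, and $D\Phi^{m+j}(x)$ maps some closed ball $O$ of positive radius into $\mathcal C$. For all small $\tau>0$ and all $v\in O$, we get
$$
\Phi^{m+j}(x+\tau v)-\Phi^{m+j}(x)\in\mathcal C.
$$
Thus $x+\tau O$ misses $W_i$, which contradicts density. □

We now prove Theorem 1(b). When the node potentials vanish, $F(0)=0$, and $B=DF(0)$ equals $A(L)$ up to the signs of its rows. In particular $\|B\|_a=\|A(L)\|_a$ for all $a$. Choose $\eta>1$ with $\eta^2<\kappa(L)$.

*A dual certificate.* There is a positive semidefinite matrix $X$ of trace one such that
$$
(BXB^T)_{ee}\ge\eta^4X_{ee}\qquad\text{for all }e.
$$
Otherwise, the compact convex set of vectors $\operatorname{diag}(BXB^T-\eta^4X)$ would miss the nonnegative orthant. Strict separation would give $a\ge0$ whose inner product with each of these vectors is negative, and by compactness we could take $a>0$. Rank-one choices of $X$ would then give $\|B\|_a\le\eta^2$, a contradiction.

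Write $X$ as the Gram matrix of vectors $v_e\in\mathbb R^{2|E|}$, and put $v_e'=\sum_{e'}B_{ee'}v_{e'}$. Then $|v'_e|\ge\eta\,|\eta v_e|$. Lemma 7 gives doubly stochastic matrices $\bar\Pi_e$ with $\bar\Pi_e\Omega v_e'=\eta\,\Omega v_e$. Hence the matrix
$$
\bar B=\Big(\bigoplus_e\bar\Pi_e\Big)(B\otimes I_n)
$$
has eigenvalue $\eta>1$, with nonzero eigenvector $(\Omega v_e)_e$.

*Passing to permutations.* By Birkhoff's theorem [19], a doubly stochastic matrix is an average of permutation matrices. So $\bar B$ is the mean of a random matrix $(\bigoplus_e\Pi_e)(B\otimes I_n)$ in which every $\Pi_e$ is a permutation matrix. For independent copies $B_1,B_2,\dots$ of this random matrix,
$$
\mathbb E\operatorname{tr}(B_m\cdots B_1)=\operatorname{tr}\bar B^m.
$$
The right side is unbounded in $m$, because the rational function $\sum_m\zeta^m\operatorname{tr}\bar B^m$ has a pole at $\zeta=1/\eta$. Some realization of some product $B_m\cdots B_1$ therefore has a trace whose modulus exceeds its dimension. Its spectral radius exceeds one.

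*The schedule.* Put $n$ labeled messages in each buffer. In each round, every node fires $n$ times. Its $i$th firing reads the messages that had label $i$ at the start of the round, and its outputs receive label $i$. At the end of round $j$, relabel each buffer by the corresponding permutation in $B_j$. Repeat with period $m$.

This is a single-use schedule. The map of one period is analytic, fixes $0$, and has derivative $B_m\cdots B_1$ there. Lemma 8 completes the proof. □

### 3.4. Proof of Proposition 2

The number $K$ is the largest row sum of $\operatorname{diag}(L)^{-1}|A(L)|\operatorname{diag}(L)$. This gives the second inequality.

Let $M$ be a nonnegative irreducible matrix with spectral radius $r$, right Perron vector $x$ and left Perron vector $y$. Cauchy–Schwarz gives
$$
(Mv)_e^2\le r\,x_e\sum_{e'}M_{ee'}v_{e'}^2/x_{e'}.
$$
Summing with weights $a_e=y_e/x_e$ gives $\|M\|_a\le r$. Apply this to $|A(\ell)|$ with $\varepsilon$ added to every entry, and let $\varepsilon\to0$. This proves the first inequality.

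If all $\rho_{st}<1$, then $M=|A(\ell)|$ is itself irreducible. Take $r$ and $a$ as above. We have $\|A(\ell)\|_a=\max_t\|C_t\|_2$, where
$$
(C_t)_{su}=\sqrt{a_{ts}/a_{ut}}\;\ell_{ts}\,\big(\rho_{ut}-\mathbf 1\{u=s\}\big).
$$
Each $|C_t|$ is a positive matrix of norm at most $r$.

Suppose that $\alpha^TC_t\beta=r$ for unit vectors $\alpha$ and $\beta$. Their entrywise absolute values are then top singular vectors of $|C_t|$, so they have no zero entries, and $(C_t)_{su}$ has the sign of $\alpha_s\beta_u$. This is impossible if $t$ has three neighbors $1,2,3$, since the entries in positions $11,13,21,23$ have negative product. So $\|C_t\|_2<r$ at such a node.

Starting from this node, grow a set $U$ of nodes whose blocks have norm below $r$, leaving the blocks outside $U$ unchanged. If $t\notin U$ is adjacent to $s\in U$, decrease $a_{ts}$ slightly. Only $C_s$ and $C_t$ change. The norm of $C_s$ stays below $r$. One row of the positive matrix $|C_t|$ shrinks, so its norm falls below $r$, and $t$ can be added to $U$. When $U=V$, we have $\kappa(\ell)<r$. □

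### 3.5. Proof of Theorem 3

The norm $\|\cdot\|$ is not Euclidean on larger alphabets. We recover the cancellation by applying (3) to one label at a time.

Fix a node $t$, inputs $z_{ut}\in\mathcal D_{ut}$, and perturbations $\delta_u$. Choose additive constants so that $\max|\delta_u|=\|\delta_u\|$. Put $y_s=\sum_u\rho_{ut}\delta_u-\delta_s$, and let $b\propto e^{h_t}$ be the current belief at $t$.

**Lemma 9.** *The output derivatives $\delta_s'$ satisfy the following bounds.*

*(a) $\|\delta_s'\|^2\le\widetilde L_{st}^2\,\mathbb E_b[y_s^2]$.*

*(b) $\|\delta_s'\|^2\le L_{st}^2\,\mathbb E_{w_s}[y_s^2]$ for a probability vector $w_s$ with $e^{-4J_{st}}b\le w_s\le e^{4J_{st}}b$. If $|\mathcal X_t|=2$, the inequality also holds with $w_s$ uniform.*

*Proof.* Write $J=J_{st}$ and $T=e^{4J}$. Differentiating (1) gives $\delta_s'(x)=\mathbb E_{P_x}[y_s]$, where $P_x\propto b\,e^{\psi_{st}(x,\cdot)-z_{st}}$. Let $P$ and $Q$ be the distributions $P_x$ at a maximizer and a minimizer of $\delta'_s$. Then
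$$
\|\delta_s'\|=\tfrac12\big(\mathbb E_P[y_s]-\mathbb E_Q[y_s]\big).\tag{6}
$$
By the definitions of $\mathcal D_{st}$ and $J$, each of $P/b$, $Q/b$ and $P/Q$ has maximum at most $T$ times its minimum.

(a) Write $|\cdot|_b$ for the norm of $L^2(b)$, and put $C=\cosh2J=(T+1)/(2\sqrt T)$. Suppose that positive functions $f$ and $g$ satisfy $c\le f/g\le Tc$. Averaging $(Tcg-f)(f-cg)\ge0$ gives
$$
(T+1)c\,\mathbb E_b[fg]\ge|f|_b^2+Tc^2|g|_b^2\ge2\sqrt T\,c\,|f|_b|g|_b.
$$
This is Cassels' inequality, $\mathbb E_b[fg]\ge|f|_b|g|_b/C$.

Taking $g=1$ shows that $\alpha=|P/b|_b$ and $\beta=|Q/b|_b$ lie in $[1,C]$. Taking $f=P/b$ and $g=Q/b$ gives
$$
|P/b-Q/b|_b^2\le\alpha^2+\beta^2-2\alpha\beta/C.
$$
The right side is convex in $(\alpha,\beta)$. At the corners of $[1,C]^2$ it takes the values $2(C-1)/C$, $C^2-1$ and $2C(C-1)$. The largest is $2C(C-1)=4\widetilde L_{st}^2$. Now apply Cauchy–Schwarz to (6).

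(b) Put $w_s=(P+Q)/2$. Since $P$, $Q$ and $b$ are probability vectors, the ratio bounds give $b/T\le w_s\le Tb$. Let
$$
\tau=\frac{P-Q}{P+Q}=\tanh\Big(\tfrac12\log\frac PQ\Big).
$$
This function has mean zero under $w_s$. Its range has length at most $\sup_c[\tanh(c+2J)-\tanh c]=2L_{st}$. Hence $\mathbb E_{w_s}[\tau^2]\le L_{st}^2$. By (6), $\|\delta_s'\|=\mathbb E_{w_s}[\tau y_s]$, and Cauchy–Schwarz gives the bound.

Subtracting a constant from $y_s$ leaves (6) unchanged, so also $\|\delta'_s\|\le L_{st}\|y_s\|$. On two labels, $\|y_s\|^2$ is at most the uniform average of $y_s^2$. □

To prove Theorem 3, choose $a$ satisfying (3) for $\ell=\widetilde L$ and the given $\gamma$. Apply (3) to $v_u=\delta_u(x_t)$, and average over $x_t$ with weights $b$. By Lemma 9(a),
$$
\sum_sa_{ts}\|\delta_s'\|^2\le\gamma^2\sum_ua_{ut}\,\mathbb E_b[\delta_u^2]\le\gamma^2\sum_ua_{ut}\|\delta_u\|^2.
$$
This is (5), so Lemma 6 applies. □

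### 3.6. Proof of Theorem 4

(a) Put $q_{ut}=p_{ut}/(1-p_{ut})$. From (4),
$$
q_{ut}=\frac{L_{ut}(g_u-L_{ut}g_t)}{g_t-L_{ut}g_u},\qquad q_{ut}q_{tu}=L_{ut}^2,\qquad \sum_u\rho_{ut}p_{ut}=1-\frac{(Hg)_t}{g_t}.
$$
Balance gives $0<q_{ut}<1/R_t$. If $Hg>0$, divide every $q_{ut}$ by a number $\gamma<1$ close to one, and redefine $p_{ut}=q_{ut}/(1+q_{ut})$. If only $Hg\ge0$, take $\gamma=1$. In both cases,
$$
\gamma^2q_{ut}q_{tu}=L_{ut}^2,\qquad q_{ut}R_t\le1,\qquad \pi_t:=\sum_u\rho_{ut}p_{ut}\le1.
$$
Set $a_{ut}=\rho_{ut}/q_{ut}$, so that $a_{ts}L_{st}^2=\gamma^2\rho_{st}q_{st}$.

Fix $t$ and drop it from the subscripts. For real numbers $v_u$, let $\sigma=\sum_u\rho_uv_u$ and $\xi_u=v_u-p_u\sigma$. Expanding the squares gives two identities:
$$
v_u^2+q_u(\sigma-v_u)^2=p_u\sigma^2+\frac{\xi_u^2}{1-p_u},\qquad
\sum_u\frac{\rho_uv_u^2}{p_u}=(2-\pi)\sigma^2+\sum_u\frac{\rho_u\xi_u^2}{p_u}.
$$
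Let $w_u$ be positive numbers with $\max_u w_u\le R_t\min_u w_u$, and put $\bar w=\pi^{-1}\sum_u\rho_up_uw_u$. Then $q_uw_u\le\bar w$, or equivalently $w_u/(1-p_u)\le\bar w/p_u$.

Multiply the first identity by $\rho_uw_u$ and sum over $u$. Since $\pi\le2-\pi$, the second identity bounds the result by $\bar w\sum_u\rho_uv_u^2/p_u$. Therefore
$$
\sum_u\rho_uq_uw_u(\sigma-v_u)^2\le\sum_u\rho_u\Big(\frac{\bar w}{p_u}-w_u\Big)v_u^2,\tag{7}
$$
and all coefficients on the right are nonnegative.

With all $w_u=1$, inequality (7) gives (3) for $\ell=L$. Thus $\kappa(L)\le\gamma$, and Theorem 1(a) settles the binary case.

In general, take the probability vectors $w_u$ from Lemma 9(b), using the uniform vector if $|\mathcal X_t|=2$. At each label $x_t$, their values are within a factor $R_t$ of one another. Apply (7) to $v_u=\delta_u(x_t)$ and $w_u(x_t)$, bound $v_u^2$ by $\|\delta_u\|^2$ on the right, and sum over $x_t$. Both $w_u$ and $\bar w$ have total mass one, and $1/p_u-1=1/q_u$. Hence
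$$
\sum_sa_{ts}\|\delta_s'\|^2\le\gamma^2\sum_s\rho_sq_s\,\mathbb E_{w_s}[y_s^2]\le\gamma^2\sum_u\frac{\rho_u}{q_u}\|\delta_u\|^2.
$$
This is (5), and Lemma 6 applies.

(b) Replace each $L_{st}$ in $H$ by $c_{st}=L_{st}/\mu$, where $\mu\ge1$. The resulting matrix has a negative eigenvalue at $\mu=1$, and tends to the identity as $\mu\to\infty$. So at some $\mu>1$ it has a null vector $g\ne0$. Put
$$
v_{ut}=\frac{c_{ut}(g_u-c_{ut}g_t)}{1-c_{ut}^2}.
$$
Then $\sum_u\rho_{ut}v_{ut}=g_t$, so $v\ne0$. Moreover, $(A(L)v)_{ts}=L_{st}(g_t-v_{st})=\mu v_{ts}$.

For the Ising model with $\theta_{st}=\rho_{st}J_{st}$ and zero node potentials, $DF(0)=A(L)$. Lemma 8 shows that its parallel updates are not globally convergent.

For larger alphabets, divide each alphabet into two nonempty classes that represent $\pm1$, and use the same couplings between classes. Choose $\theta_s$ so that $e^{\theta_s}$ has the same total on both classes. Messages that are constant on classes then follow the Ising updates, so global convergence fails again. □

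## 4. EXAMPLES

We first consider a $d$-regular graph with common weight $\rho$ and common strength $J$, where $d\rho\ge2$. The conditions $K<1$ and $\operatorname{spr}|A(L)|<1$ both read
$$
(d\rho+1-2\rho)\tanh J<1.
$$
For constant $\ell$, constant weights $a$ give $\kappa(\ell)\le(d\rho-1)\ell$, and the all-ones eigenvector gives equality. By Corollary 5, the exact threshold of the parallel updates on binary models is
$$
(d\rho-1)\tanh J=1.
$$
If $d\rho\ge6.1$, this threshold lies below $J=1/5$, so it is exact for every alphabet. For smaller $d\rho$, Theorem 3 covers every alphabet when $(d\rho-1)\widetilde L<1$. The table lists the supremum of the strengths $J$ certified by each formula.

| $d$ | $\rho$ | Row sum or spectral radius | This paper, binary | This paper, any alphabet |
|---|---|---|---|---|
| 4 | 1/2 | 0.549 | $\infty$ | 0.658 |
| 4 | 3/5 | 0.490 | 0.896 (exact) | 0.534 |
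| 8 | 1/3 | 0.347 | 0.693 (exact) | 0.474 |
| 26 | 1/4 | 0.144 | 0.184 (exact) | 0.184 (exact) |

A second example shows that Theorem 4 needs its balance hypothesis. Take a binary star with center $0$ and $d$ leaves, with common $L$, common $\rho<1$, and $d\rho\ge2$. Here
$$
g^THg=(1-\rho)|g|^2+\rho g_0^2+\rho\sum_{u=1}^d\frac{(g_u-Lg_0)^2}{1-L^2},
$$
so $H$ is always positive definite. On vectors that are constant on inward edges and constant on outward edges, $A(L)$ has eigenvalues $\pm iL\sqrt{(1-\rho)(d\rho-1)}$. Weights $a$ of the same form show that $\kappa(L)$ equals their modulus. By Lemma 8, the condition $\kappa(L)\le1$ is again exact for the parallel updates, although $H$ does not detect the failure.

## 5. CONCLUSION

Keeping the signs of the message sensitivities turns the contraction analysis of reweighted sum-product into an exact criterion. For binary models, $\kappa(L)\le1$ characterizes global convergence over all node potentials and single-use schedules. For arbitrary alphabets, the criterion holds with a second-order correction. When the lowest eigenvector of the Bethe Hessian is balanced, the threshold of the parallel updates is exact and does not depend on the alphabet.

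Two questions remain open. We have not determined the threshold of the parallel schedule alone on general unbalanced models. We also do not know whether $\kappa(L)<1$ suffices for every alphabet. For strongly coupled nonbinary models, Theorem 3 complements the spectral radius test but does not always dominate it.
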